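# Minimax-Optimal Exploitability in Every Episode for Nash Q-Learning with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in episodic two-player zero-sum Markov games with random-feature value approximation. Under a source condition of order $r$ and a capacity condition of order $\alpha$, Chen et al. [2026] bound exploitability regret by $\widetilde O(\bar\beta K^{(r+\alpha)/(2r+\alpha)})$. Their confidence parameter $\bar\beta$ can grow polynomially in $K$, and their bound is conditional on an assumption about the algorithm's own sample path. We remove $\bar\beta$ and replace that assumption by conditions on the game. We also bound the two-sided duality gap of every episode: with high probability, the policies played in episode $k$ have gap $\widetilde O(k^{-r/(2r+\alpha)})$ for all $k$. A matching lower bound shows that the exponent is optimal. The guarantee is polynomial in the horizon and the number of actions, and it needs no simulator or reachability assumption.

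## 1 INTRODUCTION

Two-player zero-sum Markov games are a basic model of competitive multi-agent reinforcement learning. In self-play, a learner controls both players and seeks policies that no opponent can exploit. Continuous state spaces require function approximation, and random Fourier features [Rahimi and Recht, 2007] provide a nonlinear class that can be fitted by ridge regression.

Chen et al. [2026] analyze optimistic Nash Q-learning with $D$ such features. Suppressing horizon and action factors, their bound over $K$ episodes has the form

$$\widetilde O\Big(\bar\beta\sqrt{K N(\lambda)}+K\big(D^{-1/2}+\lambda^r\big)\Big),$$

where $N(\lambda)\lesssim\lambda^{-\alpha}$ is the effective dimension. This result has three limitations. First, $\bar\beta$ is the square root of a log-determinant. Counting it as $\sqrt{N(\lambda)}$ turns their exponent into $(r+3\alpha/2)/(2r+\alpha)$, which equals one at $(r,\alpha)=(1/2,1)$. Second, the approximation term is postulated along the sample path, and their Remark D.1 leaves its derivation open. Third, a cumulative bound permits individual episodes to be highly exploitable.

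We address all three. Our confidence radii may fail at individual states, but their failures are small under every policy. This lets them shrink at the $L^2$ regression rate. We shrink them over all plausible equilibria using few batches of fresh data, so no union bound over value functions is needed. Finally, each player monitors the opponent's actions and may privately switch to a safe policy, which keeps exploration nearly unexploitable.

The paper makes three contributions.

- **The optimal regret exponent.** We obtain duality-gap regret $\widetilde O(K^{(r+\alpha)/(2r+\alpha)})$ and a matching lower bound. In the standard kernel model this is at most $\widetilde O(K^{3/4})$, whatever the spectrum.
- **A guarantee for every episode.** The same rate holds for each policy pair played, against history-dependent best responses. The players use independent private randomness within an episode.
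- **A proved approximation term.** We derive the term $D^{-1/2}+\lambda^r$ under adaptive data collection, for every $r\ge1/2$.

## 2 RELATED WORK

**Markov games with function approximation.** Upper and lower value iteration for self-play goes back to Bai and Jin [2020] and Xie et al. [2020]. Cisneros-Velarde and Koyejo [2023] analyze linear Nash Q-learning. For $d$-dimensional linear games, X. Li et al. [2026] obtain duality-gap regret $\widetilde O(d\sqrt{H^3K}+d^6H^5)$ with correlated play. Our statistical term scales with the square root of the effective dimension and has no additive polynomial in that dimension. Qiu et al. [2021] treat reward-free kernel games through covering numbers, and C. J. Li et al. [2022] treat the different model of kernel mixtures.

**Kernel reinforcement learning.** Yang et al. [2020] analyze optimistic kernel value iteration, and Vakili [2024] asks for the optimal regret. The closest result is due to Hu and Simchi-Levi [2026], who determine the minimax exponent for single-agent Sobolev MDPs. They also use bounded occupancy densities to average errors over states. They allow continuous actions and adversarial initial states, which we do not. Our result covers simultaneous-move games, general spectra and higher source orders. For contextual bandits, Simchi-Levi and Xu [2022] convert $L^2$ regression rates into regret.

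**Guarantees for individual episodes.** Liu et al. [2024] study such guarantees for one agent. For matrix games with observed actions, Hait et al. [2026] and Zhang [2026a] obtain last-iterate rate $k^{-1/2}$. Zhang [2026b] obtains $k^{-1/4}$ in tabular Markov games, with weaker uncoupled feedback and a hitting-time assumption.

**Positioning of this work.** To our knowledge, the optimal exponent was not previously known for nonparametric Markov games, even for cumulative regret. We use several established ideas:

- sample splitting [Auer, 2002] and pessimistic maximin policies [Cui and Du, 2022];
- per-state online learning with optimistic evaluation [Even-Dar et al., 2009; Cai et al., 2020];
- spectral analysis of random features [Rudi and Rosasco, 2017] and subspace perturbation [Davis and Kahan, 1970];
- the change-of-density argument of Maurey [1974];
- strict complementarity [Goldman and Tucker, 1956], of which Lemma 5.3 uses a quantitative form;
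- the Shiryaev–Roberts statistic [Roberts, 1966], which our switching rule adapts.

Our width functions serve a purpose similar to the uncertainty envelope of X. Li et al. [2026].

## 3 PRELIMINARIES

**Notation and problem setting.** The game has horizon $H$, discount $\gamma\in(0,1]$, a separable metric state space $\mathcal S$, and a fixed initial state $s_{\rm init}$. The action sets $\mathcal A^1,\mathcal A^2$ are finite, and $A=|\mathcal A^1||\mathcal A^2|$. At step $h$, the triple $z=(s,a,b)$ produces a reward in $[0,1]$ with mean $r_h(z)$ and a next state from $P_h(\cdot\mid z)$, independently of the past. Both $r_h$ and $P_h$ are unknown. Write $P_hV(z)=\int V\,dP_h(\cdot\mid z)$.

Policies may use the history of states and actions, as well as private randomness. Player 1 maximizes the expected discounted return $V^{\mu,\nu}$, and player 2 minimizes it. For a matrix $Q$, a mixed action $x$ of player 1 is *$\tau$-optimal* if $\min_b(x^\top Q)_b\ge\mathrm{Val}(Q)-\tau$, and symmetrically for player 2. Inequalities between vectors or payoff matrices are entrywise.

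**Kernel approximation scale.** Let $\mathsf K(s,s')=\mathbb E_\omega[\varphi_\omega(s)\varphi_\omega(s')]$, where the features are continuous, $|\varphi_\omega|\le\sqrt2$, and $\mathsf K(s,s)\le1$. Random Fourier features are an example. Fix a probability measure $\rho$ of full support. Let $L$ be the kernel integral operator on $L^2(\rho)$, and let $N(\lambda)=\mathrm{Tr}((L+\lambda)^{-1}L)$. For $r\ge1/2$ and $R\ge1$, put

$$\mathcal F=\{L^rg:\|g\|_{L^2(\rho)}\le R\}.$$

We identify these functions with their representatives in the reproducing kernel Hilbert space (RKHS), so $|f(s)|\le R$ on $\mathcal F$.

**Assumption 3.1.** *The learner knows $\rho$, $r$, $R$ and $B\ge1$ such that:*

*(a) $P_h(\cdot\mid z)\le B\rho$ for all $h,z$;*

*(b) for $h\ge2$, all $(a,b)$ and all measurable $V:\mathcal S\to[0,1]$, both $r_h(\cdot,a,b)$ and $P_hV(\cdot,a,b)$ belong to $\mathcal F$.*

Part (a) is only an upper bound, so states may be arbitrarily hard to reach. In the standard kernel model [Vakili, 2024; Hu and Simchi-Levi, 2026], the rewards and the densities $p_h(s'\mid\cdot,a,b)$ have RKHS norm at most $R$. That model satisfies both parts with $r=1/2$ and $B=R$.

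Chen et al. [2026] impose the source condition only at $V^\star$ and handle the remaining targets through their pathwise Assumption 5.1. The two sets of hypotheses are therefore not nested. Ours concern only the game.

**Regret.** Define

$$\mathrm{Gap}(\mu,\nu)=\sup_{\mu'}V^{\mu',\nu}-\inf_{\nu'}V^{\mu,\nu'},\qquad \mathrm{Regret}(K)=\sum_{k\le K}\mathrm{Gap}(\mu_k,\nu_k),$$

where $(\mu_k,\nu_k)$ is played in episode $k$. This dominates the one-sided exploitability regret of Chen et al. [2026].

## 4 ALGORITHM

The algorithm runs in epochs $n=1,2,4,\dots$. Each epoch starts from trivial bounds on the action values and refines them in $J$ stages of $T$ rounds. We describe the components here, and Appendix A gives the pseudocode.

**Parameters.** Epoch $n$ uses a spectral threshold $\lambda\in(0,1]$ and $D$ features, which are compressed to $m$ coordinates below. Given $\delta\in(0,1)$, set

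$$\eta=\frac1{24H},\quad \kappa=(1-3\eta)^{-2},\quad T=\lceil4096H^2\log(A+1)\rceil,\quad J=\lceil\log_2(2H^4n)\rceil,$$

$$\iota=\log\frac{2n(D+70nHTJ^2A)}{\delta},\quad \beta=21R\sqrt\iota,\quad \zeta=R\Big((2\lambda)^r+12\sqrt{\iota/D}\Big),$$

$$\bar\Delta=8ABJ^2T\zeta,\qquad \varepsilon_n=288J\beta H^4\sqrt{mA/n}+164H^2\bar\Delta .$$

We require $D\lambda\ge24\iota$. Bernoulli's inequality gives $\kappa^{2H}\le2$.

**Features.** Draw $\phi_D=D^{-1/2}(\varphi_{\omega_1},\dots,\varphi_{\omega_D})$. Keep its coordinates along the orthonormal eigenvectors of $\int\phi_D\phi_D^\top d\rho$ with eigenvalue at least $\lambda$, and append one zero coordinate. This gives $\phi:\mathcal S\to\mathbb R^m$ with $m\ge1$ and $\|\phi\|\le\sqrt2$. At step $h=1$ we instead use $\phi\equiv1$ and read $\rho$ as the point mass at $s_{\rm init}$.

**Ridge fits.** Given sampled states $s^{(i)}$ and a number $c>0$, put

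$$\Lambda=22\iota I+\sum_i\phi(s^{(i)})\phi(s^{(i)})^\top,\qquad \psi=\Lambda^{-1/2}\phi .$$

Let $G$ maximize the concave function $\int\log(\psi^\top G\psi+1/n)\,d\rho$ over positive semidefinite matrices of trace one. Set $\ell=\psi^\top G\psi+1/n$ and define the *radius*

$$e(s)=\min\{1,\ \beta\|\psi(s)\|+nc\zeta\,\ell(s)\}.$$

For responses $Y_i\in[0,1]$, the fit $\widehat f$ is $\phi^\top\Lambda^{-1}\sum_i\phi(s^{(i)})Y_i$, clipped to $[0,1]$. The radius does not depend on the responses.

**Certificates.** A *certificate* consists of matrices $\underline Q_h(s),\overline Q_h(s),W_h(s)$ and numbers $w_h(s)$. At each $(h,s)$ they satisfy:

- **(C1)** $0\le\underline Q\le\overline Q\le H-h+1$ and $\overline Q-\underline Q\le W$, with $w$ and all entries of $W$ in $(0,H]$.
- **(C2)** $x^\top Wy\le w$ whenever $x$ and $y$ are $(w/\eta)$-optimal for a common matrix $Q$ with $\underline Q\le Q\le\overline Q$.

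Put $\underline V=\mathrm{Val}(\underline Q)$ and $\overline V=\mathrm{Val}(\overline Q)$. All functions vanish at step $H+1$, and $w_1$ abbreviates $w_1(s_{\rm init})$. The *safe policies* play a maximin strategy of $\underline Q$ and a minimax strategy of $\overline Q$, respectively. Exploration uses the sets

$$\mathcal X=\{x:\min_b(x^\top\underline Q)_b\ge\overline V-w/\eta\},\qquad \mathcal Y=\{y:\max_a(\overline Qy)_a\le\underline V+w/\eta\},$$

and $\mathcal C=\mathrm{conv}\{xy^\top:x\in\mathcal X,\ y\in\mathcal Y\}$.

**Guarded policies.** Let $x_h(s)\in\mathcal X_h(s)$ be a Markov policy. In its *guarded* version, player 1 privately draws $\xi\sim\mathrm{Unif}(0,1)$ and tracks

$$Z^1_1=1,\qquad Z^1_{h+1}=1+Z^1_h\,\frac{(x_h(s_h)^\top W_h(s_h))_{b_h}}{w_h(s_h)},\qquad M^1_h=\max_{i\le h}Z^1_i .$$

The player is *active* at step $h$ if $\xi M_h^1\le1$. It follows $x$ while active and its safe policy afterwards. Player 2 is symmetric, with ratios $(W_hy_h)_{a_h}/w_h$ and an independent threshold.

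**Batches.** Take a joint policy $\pi_h(s)\in\mathcal C_h(s)$ and a weight $p\in(0,1]$. A *batch for step $h$* consists of $n$ independent episodes, generated as follows.

1. Before the episode, draw one independent public seed per step. At each state, the seed selects a pair $(x,y)\in\mathcal X\times\mathcal Y$ such that $xy^\top$ has mean $\pi$.
2. Each player independently uses its guarded policy with probability $p$. Otherwise it uses its *incumbent*, the final safe policy of the previous epoch.
3. After the episode, disclose the private coins. Keep the step-$h$ transition if both players were guarded and active at step $h$, and $j=\lfloor\log_2(M_h^1M_h^2)\rfloor<J$. File it in cell $(j,a_h,b_h)$. Discard everything else.

The pair $(\mu_k,\nu_k)$ is defined after the public seeds are drawn, so a best responder knows those seeds.

Cell $(j,a,b)$ has its own ridge fit, with $c=p^22^{-j}B$. At $z=(s,a,b)$, the batch uses the cell $(j,a,b)$ whose radius at $s$ is smallest, and we call this radius $e(z)$. For a target $Y\in[0,H]$ computed from the reward and next state, let $\widehat f$ be that cell's fit to $Y/H$. Define

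$$\mathrm{Up}[Y](z)=H(\widehat f(s)+e(z)),\qquad \mathrm{Lo}[Y](z)=H(\widehat f(s)-e(z)).$$

To *pool* several batches, we take the smallest radius over all their cells. Ties and selections are resolved by fixed measurable rules.

## 5 MAIN RESULTS

We first control approximation and estimation, then analyze the stage games and guarded policies, and finally bound the gap. Assumption 3.1 is in force throughout. Complete proofs appear in Appendices B–D.

### 5.1 RANDOM FEATURE APPROXIMATION ERROR

**Lemma 5.1 (Compressed features).** *With probability at least $1-De^{-\iota}$, we have $m\le1+4N(\lambda)$, and every $f=L^rg\in\mathcal F$ has coefficients $\theta_f$, linear in $g$, with*

$$\|\theta_f\|\le2R,\qquad\|f-\phi^\top\theta_f\|_{L^2(\rho)}\le\zeta .$$

The number of coordinates to be estimated is thus governed by $N(\lambda)$, however large $D$ is. See Appendix B.1.

### 5.2 CONFIDENCE BOUNDS WITH A SMALL RESIDUAL

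**Lemma 5.2 (Ridge radii).** *Fix features satisfying Lemma 5.1. Consider $n$ i.i.d. trials, each either empty or producing a state, with sub-probability law $\varrho\le c\rho$ of mass $|\varrho|$. There is an event of probability at least $1-32ne^{-\iota}$ on which*

$$\int e\,d\varrho\le\beta\sqrt{2m|\varrho|/n}+3c\zeta. \tag{1}$$

*Suppose further that a $\sigma$-field determines the sampled states and a function $f\in\mathcal F$ with values in $[0,1]$. Suppose that, given this $\sigma$-field, the responses are independent, lie in $[0,1]$, and have means $f(s^{(i)})$. Then, outside an additional event of probability $e^{-\iota}$,*

$$\int\big(|\widehat f-f|-e\big)_+\,d\rho\le2\zeta. \tag{2}$$

**Interpretation.** The radius is small under the data distribution. The error it fails to cover is small under $\rho$, and therefore under every policy. No lower bound on $\varrho$ is required. See Appendix B.2.

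### 5.3 STAGE GAMES AND GUARDED PLAY

**Lemma 5.3 (Stage games).** *At each step and state of a certificate:*

*(a) $\overline V-\underline V\le\kappa w$.*

*(b) If $\underline Q\le Q\le\overline Q$ and $x$ is $(w/\eta)$-optimal for $Q$, then $(1-3\eta)x\le\widetilde x$ for some $\widetilde x\in\mathcal X$. The same holds for player 2. In particular, $\mathcal C$ is nonempty.*

*(c) $\langle\pi,W\rangle\le w$ for all $\pi\in\mathcal C$.*

Part (b) says that exploring $\mathcal C$ covers every plausible equilibrium, losing only a factor $1+O(1/H)$ per step.

Call functions $\Delta_h\ge0$ *residuals* if $\mathbb E\Delta_h(z_h)\le\bar\Delta$ under every way of choosing actions. A certificate is *valid* for these residuals if

$$\underline Q_h\le r_h+\gamma P_h\underline V_{h+1}+H\Delta_h,\quad \overline Q_h\ge r_h+\gamma P_h\overline V_{h+1}-H\Delta_h,\quad P_hw_{h+1}\le W_h+H\Delta_h. \tag{3}$$

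**Lemma 5.4 (Guarded play).** *Let $x,y$ be Markov policies with values in $\mathcal X,\mathcal Y$.*

*(a) Under unguarded play of $(x,y)$, we have $\mathbb E[M_h^1M_h^2]\le H^4$.*

*(b) If the certificate is valid, the safe pair has gap at most $2(w_1+H^2\bar\Delta)$. The guarded pair has gap at most $50H^2(w_1+H^2\bar\Delta)$.*

**Interpretation.** An opponent who steers toward states of large width triggers the switch to safe play. In self-play, part (a) shows that enough episodes remain active for estimation. See Appendices C.1 and C.2.

### 5.4 CONTRACTION OF THE WIDTH

**Lemma 5.5 (One stage).** *Algorithm 1 always produces certificates. With probability at least $1-\delta/(2n)$, the conclusion of Lemma 5.1 holds in epoch $n$, all certificates of the epoch are valid for common residuals, and each stage replaces $w_1$ by*

$$w_1'\le\tfrac12\max\{w_1,\varepsilon_n\}.$$

Each round makes the radius small under its own policy. Online learning at each state transfers this to all policies with values in $\mathcal C$. The number of rounds does not depend on $m$, so using fresh data costs no power of the dimension. See Appendix C.3.

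### 5.5 EXPLOITABILITY AND REGRET BOUNDS

Below, $\widetilde O$ hides logarithms and constants depending only on $r$.

**Theorem 5.1 (Gap of every episode).** *With probability at least $1-\delta$, every episode $k$ of every epoch $n\ge2$ satisfies*

$$\mathrm{Gap}(\mu_k,\nu_k)\le51H^2\varepsilon_n+3\varepsilon_{n/2}.$$

*On the same event, if the first $K$ episodes use the same $(\lambda,D)$, then for all $k\le K$,*

$$\mathrm{Gap}(\mu_k,\nu_k)=\widetilde O\left(RH^{15/2}\sqrt{\frac{A(1+N(\lambda))}{k}}+ABRH^6\big(D^{-1/2}+\lambda^r\big)\right),$$

*and consequently*

$$\mathrm{Regret}(K)=\widetilde O\Big(RH^{15/2}\sqrt{AK(1+N(\lambda))}+ABRH^6K\big(D^{-1/2}+\lambda^r\big)\Big).$$

**Choice of $\lambda$ and $D$.** Suppose $N(\lambda)\le C_N\lambda^{-\alpha}$ with $\alpha\in(0,1]$. In epoch $n$, take $\lambda=n^{-1/(2r+\alpha)}$ and the least $D$ satisfying $D\ge24\iota\,n^{2r/(2r+\alpha)}$. Then $D\lambda\ge24\iota$ because $2r\ge1$. Both $\sqrt{m/n}$ and $\zeta$ are $O(n^{-r/(2r+\alpha)})$. Hence, simultaneously for all $k$ and $K$,

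$$\boxed{\ \mathrm{Gap}(\mu_k,\nu_k)=\widetilde O\big(k^{-\frac r{2r+\alpha}}\big),\qquad \mathrm{Regret}(K)=\widetilde O\big(K^{\frac{r+\alpha}{2r+\alpha}}\big),\ }$$

with prefactors polynomial in $H,A,B,R,C_N$. At $r=1/2$ there are three notable cases.

- **Any spectrum.** Since $N(\lambda)\le1/\lambda$, the regret is $\widetilde O(K^{3/4})$.
- **Matérn kernels.** For smoothness $\varsigma$ and uniform $\rho$ on $[0,1]^d$, we have $\alpha=d/(2\varsigma+d)$. The regret exponent is $(\varsigma+3d/2)/(2\varsigma+2d)$. This equals the single-agent exponent of Hu and Simchi-Levi [2026] when their action dimension is formally set to zero.
- **Gaussian kernels on bounded domains.** Here $N(\lambda)$ is polylogarithmic. Taking $\lambda=1/n$ and $D=\widetilde O(n)$ gives gap $\widetilde O(k^{-1/2})$.

**Theorem 5.2 (Matching lower bound).** *Fix $r\ge1/2$ and $\alpha\in(0,1)$. There are a shift-invariant kernel with $N(\lambda)=O(\lambda^{-\alpha})$ and constants $R,c_0>0$ with the following property. For every algorithm and every $K$, some game satisfying Assumption 3.1 with $H=3$ and $A=B=2$ has*

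$$\mathbb E\,\mathrm{Regret}(K)\ge c_0K^{(r+\alpha)/(2r+\alpha)}.$$

*Some such game also has $\mathbb E\,\mathrm{Gap}(\mu_K,\nu_K)\ge c_0K^{-r/(2r+\alpha)}$. Both bounds also hold for one-sided exploitability.*

## 6 CONCLUSION

Under Assumption 3.1, self-play with random features reaches the optimal nonparametric rate in every episode.

The improvement is in the exponent of $K$ and the strength of the guarantee, and it has costs. The powers of $H$ are larger than those of Chen et al. [2026]. The algorithm computes integrals against $\rho$. Its exploratory policies have memory, although the incumbents are Markov. Its per-state programs range over $\mathcal C$, which can have exponentially many vertices in the number of actions. We do not know whether these costs are necessary.

## IMPACT STATEMENT

This work is theoretical and reports no experiments. Its guarantees apply only under the stated model assumptions.

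# Supplementary Material

## A PSEUDOCODE OF ALGORITHM

**The per-state learner.** We use the following standard bound [Shalev-Shwartz, 2012, Theorem 2.11]. On a closed convex subset of the simplex with $A+1$ coordinates, entropic follow-the-regularized-leader has regret at most $2\sqrt{T\log(A+1)}$ against any $T$ gain vectors in $[0,1]^{A+1}$.

By Lemma 5.3(c), we can embed $\pi\in\mathcal C$ in this simplex using coordinates $\pi_{ab}W_{ab}/w$ and one slack coordinate. A matrix $0\le U^t\le W$ gives gains $U^t_{ab}/W_{ab}$, with gain zero on the slack. The learner's iterates $\pi^t$, each determined by $U^1,\dots,U^{t-1}$, therefore satisfy

$$\max_{\pi\in\mathcal C}\frac1T\sum_{t=1}^T\langle\pi-\pi^t,U^t\rangle\le\frac{w}{32H}. \tag{4}$$

**Algorithm 1: Guarded random-feature Nash Q-learning**

Start with arbitrary incumbents. For each epoch $n=1,2,4,\dots$:

1. Draw features. Set $\underline Q_h=0$, $\overline Q_h=H-h+1$, $W_h\equiv H$ and $w_h\equiv H$.
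2. Repeat the following stage $J$ times.

   **(a)** Set $p=\min\{1,\varepsilon_n/w_1\}$ and restart the per-state learners.

   **(b)** For $t=1,\dots,T$, let $\pi^t$ be their current policy. For every $h$, collect two batches with $(\pi^t,p)$: a *planning batch* with radius $e_h^t$, and an *evaluation batch* with radius $\tilde e_h^t$. Using the evaluation batches for $\mathrm{Up}$, compute for $h=H,\dots,1$
   $$U_h^t=\min\{W_h,\ 4He_h^t+\mathrm{Up}[u_{h+1}^t]\},\qquad u_h^t=\langle\pi_h^t,U_h^t\rangle .$$
   Pass $U_h^t(s)$ to the learner at $(h,s)$.

   **(c)** At each step, pool the $T$ planning batches, giving radius $e_h=\min_te_h^t$. Using these, compute for $h=H,\dots,1$
   $$\begin{aligned}
   \underline Q_h'&=\mathrm{clip}_{[\underline Q_h,\overline Q_h]}\,\mathrm{Lo}[\text{reward}+\gamma\underline V'_{h+1}],\\
   \overline Q_h'&=\mathrm{clip}_{[\underline Q'_h,\overline Q_h]}\,\mathrm{Up}[\text{reward}+\gamma\overline V'_{h+1}],\\
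   W_h'&=\min\big\{W_h,\ \max\{\overline Q_h'-\underline Q_h',\ \mathrm{Up}[w'_{h+1}]\}\big\},\\
   w_h'&=\min\big\{w_h,\ \kappa\max_{\pi\in\mathcal C_h}\langle\pi,W_h'\rangle\big\}.
   \end{aligned}$$
   Here $\mathcal C_h$ belongs to the old certificate. Then replace the old certificate by the primed one.
3. Make the safe policies the new incumbents.

All functions are evaluated on demand from the stored ridge fits. Epoch $n$ has $2HTJn$ episodes.

## B PROOF OF APPROXIMATION ERRORS

We use the intrinsic-dimension Bernstein inequality [Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces] in the following form. Let $v_1,\dots,v_n$ be i.i.d. in a separable Hilbert space, with $\|v_i\|\le b$. Let $\Sigma$ and $\widehat\Sigma$ be their population and empirical second moments. For $\lambda_0>0$ and $0<\tau\le1$,

$$\Pr\Big(\big\|(\Sigma+\lambda_0)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda_0)^{-1/2}\big\|>\tau\Big)\le8\Big(1+\frac{b^2}{\lambda_0}\Big)\exp\Big(-\frac{3n\lambda_0\tau^2}{8b^2}\Big). \tag{5}$$

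Indeed, with $q=b^2/\lambda_0$, the centered normalized summands have norm at most $q$. Their total variance has norm at most $nq$ and trace at most $nq^2$.

### B.1 PROOF OF LEMMA 5.1

Let $\widehat L=D^{-1}\sum_j\varphi_{\omega_j}\otimes\varphi_{\omega_j}$. Apply (5) with $b^2=2$, $\lambda_0=\lambda$ and $\tau=\sqrt{6\iota/(\lambda D)}\le1/2$. Outside an event of probability $De^{-\iota}$, the normalized deviation is at most $\tau$, and so

$$\tfrac12(L+\lambda)\preceq\widehat L+\lambda\preceq\tfrac32(L+\lambda). \tag{6}$$

If the $j$th eigenvalue of $\widehat L$ is at least $\lambda$, the $j$th eigenvalue of $L$ is at least $\lambda/3$. It then contributes at least $1/4$ to $N(\lambda)$. Thus $m\le1+4N(\lambda)$.

The coordinates of $\phi$ span the range of the spectral projection $\Pi=\mathbf 1\{\widehat L\ge\lambda\}$. Let $\theta_f$ be the least-norm solution of $\phi^\top\theta_f=\Pi f$. By (6), $r\ge1/2$ and $\|L\|\le1$,

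$$\|\theta_f\|=\|\widehat L^{-1/2}\Pi f\|\le\sqrt2\,\|(\widehat L+\lambda)^{-1/2}f\|\le2\|(L+\lambda)^{-1/2}L^rg\|\le2R .$$

Put $\Pi^\perp=I-\Pi$, $F=\mathbf 1\{L\ge2\lambda\}$ and $X=\Pi^\perp L^rF$. Since $\Pi^\perp$ commutes with $\widehat L$,

$$X=(\Pi^\perp\widehat L)\,X\,(L^{-1}F)+\Pi^\perp(L-\widehat L)L^{r-1}F .$$

The first term has norm at most $\|X\|/2$. For the second, (6) gives $\|\Pi^\perp(L+\lambda)^{1/2}\|\le2\sqrt\lambda$, while $\|(L+\lambda)^{1/2}L^{r-1}F\|\le\sqrt{3/2}$. Its norm is therefore at most $\sqrt{6\lambda}\,\tau=6\sqrt{\iota/D}$.

Hence $\|X\|\le12\sqrt{\iota/D}$. Since $\|L^r(I-F)\|\le(2\lambda)^r$, we conclude that $\|\Pi^\perp f\|\le\zeta$. ∎

### B.2 PROOF OF LEMMA 5.2

**The design event.** The map $g\mapsto f(s)-\phi(s)^\top\theta_f$ is linear. It can thus be written as $\langle v(s),g/R\rangle$, where

$$\|v(s)\|\le(1+2\sqrt2)R\le4R,\qquad \int v\otimes v\,d\rho\preceq\zeta^2I .$$

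At step 1, every target is represented exactly with $|\theta_f|\le1$, and we take $v=0$.

Apply (5) to $\phi$ and to $v$, treating empty trials as zero vectors, with $\tau=1/2$ and $\lambda_0=11b^2\iota/n$. With probability at least $1-32ne^{-\iota}$,

$$\int\psi\psi^\top d\varrho\preceq\frac2nI,\qquad \sum_i\big(f(s^{(i)})-\phi(s^{(i)})^\top\theta_f\big)^2\le2nc\zeta^2+88R^2\iota\quad\text{for all }f\in\mathcal F. \tag{7}$$

The first inequality gives $\int\|\psi\|^2d\varrho\le2m/n$ and $\int\ell\,d\varrho\le3/n$. Cauchy–Schwarz then proves (1).

**Error decomposition.** Write $\psi_i=\psi(s^{(i)})$, so $\sum_i\psi_i\psi_i^\top\preceq I$. The unclipped fit minus $\phi^\top\theta_f$ equals

$$\psi^\top\sum_i\psi_i\big(Y_i-f(s^{(i)})\big)+\psi^\top u,$$

where

$$u=\sum_i\psi_i\big(f(s^{(i)})-\phi(s^{(i)})^\top\theta_f\big)-22\iota\Lambda^{-1/2}\theta_f .$$

By (7), $\|u\|\le\sqrt{2nc}\,\zeta+20R\sqrt\iota$. Split $u=u'+u''$ into parallel vectors with $\|u'\|\le\sqrt{2nc}\,\zeta$ and $\|u''\|\le20R\sqrt\iota$.

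**Noise.** For each $s$, Hoeffding's inequality shows that the noise term exceeds $\sqrt\iota\|\psi(s)\|$ in absolute value with conditional probability at most $2e^{-2\iota}$. Let $\mathcal B$ be the set of states where it does. By Fubini's theorem and Markov's inequality, $\rho(\mathcal B)\le2e^{-\iota}$ with probability at least $1-e^{-\iota}$. Also $2e^{-\iota}\le2/D\le\zeta/2$.

**Bias.** For a unit vector $u_0$, first-order optimality of $G$ in the direction $u_0u_0^\top-G$ gives

$$\int\frac{(\psi^\top u_0)^2+1/n}{\ell}\,d\rho\le1 .$$

Thus $\int(\psi^\top u')^2/\ell\,d\rho\le2nc\zeta^2$. The arithmetic–geometric mean inequality gives

$$|\psi^\top u'|\le nc\zeta\,\ell+\frac{(\psi^\top u')^2}{4nc\zeta\,\ell}.$$

Clipping cannot increase the error, and the clipped error is at most one. Therefore

$$\big(|\widehat f-f|-e\big)_+\le|f-\phi^\top\theta_f|+\frac{(\psi^\top u')^2}{4nc\zeta\,\ell}+\mathbf 1_{\mathcal B}.$$

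The three terms have $\rho$-integrals at most $\zeta$, $\zeta/2$ and $\zeta/2$. This proves (2). ∎

## C PROOF OF REGRET GUARANTEES

### C.1 PROOF OF LEMMA 5.3

Fix $Q$ between $\underline Q$ and $\overline Q$. Shift all three matrices by a constant so that $\mathrm{Val}(Q)=0$. Then $\underline V\le0\le\overline V$. Put $\tau=w/\eta$, and let $\mathcal X^\circ,\mathcal Y^\circ$ be the sets of $\tau$-optimal strategies of $Q$. The definitions give $\mathcal X\subseteq\mathcal X^\circ$ and $\mathcal Y\subseteq\mathcal Y^\circ$, so (C2) proves (c).

**Claim.** For every mixed action $y$, there are $q\ge1$, $x^\circ\in\mathcal X^\circ$ and $y^\circ\in\mathcal Y^\circ$ with

$$y\le q\,y^\circ,\qquad x^{\circ\top}Qy=\tau(q-1). \tag{8}$$

Let $x^\circ$ attain $g=\max_{x\in\mathcal X^\circ}x^\top Qy$. We have $g\ge0$ because a maximin strategy is feasible. Linear programming duality gives a vector $u\ge0$ with

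$$g=g_0+\tau\|u\|_1,\qquad g_0=\max_a\big(Q(y+u)\big)_a .$$

Here $g_0\ge0$ because $\mathrm{Val}(Q)=0$. Let $y^\star$ be minimax for $Q$, and set

$$q=1+g/\tau,\qquad y^\circ=\big(y+u+(g_0/\tau)y^\star\big)/q .$$

Then $y^\circ$ is a probability vector, and every entry of $Qy^\circ$ is at most $g_0/q\le\tau$. This proves the claim. By (C2), it follows that

$$x^\top Wy\le qw\qquad\text{for all }x\in\mathcal X^\circ. \tag{9}$$

**Part (a).** Apply the claim to a minimax strategy $\underline y$ of $\underline Q$. Since $\underline Q\ge Q-W$,

$$0\ge\underline V\ge x^{\circ\top}\underline Q\,\underline y\ge\tau(q-1)-qw .$$

Thus $q\le1/(1-\eta)$. Symmetrically, a maximin strategy $\overline x$ of $\overline Q$ is at most $1/(1-\eta)$ times an element of $\mathcal X^\circ$. Hence

$$\overline V-\underline V\le\overline x^\top(\overline Q-\underline Q)\,\underline y\le(1-\eta)^{-2}w\le\kappa w .$$

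**Part (b).** Fix $x\in\mathcal X^\circ$. For any $y$, take $q$ and $x^\circ$ from (8). By (9),

$$\big((1-3\eta)x+3\eta x^\circ\big)^\top\underline Q\,y\ge-(1-3\eta)\tau+3w(q-1)-qw\ge2w-\tau\ge\overline V-\tau .$$

The last step uses part (a) and $\kappa\le2$. The left side is affine in each of $x^\circ$ and $y$. By the minimax theorem, a single $x^\circ\in\mathcal X^\circ$ achieves the bound $\overline V-\tau$ against all $y$. The corresponding mixture is the required $\widetilde x$. Player 2 is symmetric. ∎

### C.2 PROOF OF LEMMA 5.4

**Part (a).** Given the history through $s_i$, the two players' ratios at step $i$ are independent, because one depends on $b_i$ and the other on $a_i$. Each has conditional mean $x_i^\top W_iy_i/w_i\le1$. Any product of distinct ratios therefore has expectation at most one.

The statistic $Z^1_i$ is a sum of $i$ products of player 1's ratios, and similarly for $Z^2_j$. Thus $\mathbb E[Z_i^1Z_j^2]\le ij$, and

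$$\mathbb E[M_h^1M_h^2]\le\sum_{i,j\le h}ij\le H^4 .$$

**Part (b).** Fix any opponent $\nu'$, and first let player 1 follow $x$ unguarded. Condition on the history through $s_h$ and on $b_h$. Then $Z^1_{h+1}$ is determined, and $a_h\sim x_h(s_h)$. By (3),

$$\mathbb E\left[\frac{w_{h+1}(s_{h+1})}{Z^1_{h+1}}\ \middle|\ \cdot\right]\le\frac{(x_h^\top W_h)_{b_h}+H(x_h^\top\Delta_h)_{b_h}}{1+Z_h^1(x_h^\top W_h)_{b_h}/w_h}\le\frac{w_h}{Z_h^1}+H(x_h^\top\Delta_h)_{b_h}.$$

It follows that $\mathbb E_{x,\nu'}[w_h/Z_h^1]\le w_1+H^2\bar\Delta$.

Couple guarded and unguarded play so that they agree until the switch. Let $I_h$ indicate that the guarded player is active at step $h$. The threshold $\xi$ is independent of the unguarded trajectory, so

$$\mathbb E_{\rm guarded}[I_hw_h(s_h)]=\mathbb E_{x,\nu'}[w_h(s_h)/M_h^1]\le w_1+H^2\bar\Delta. \tag{10}$$

In the matrix $\underline Q_h(s_h)$, the guarded player secures at least $\underline V_h-I_hw_h/\eta$ against every action. Apply the first inequality of (3), multiply by $\gamma^{h-1}$ and sum over $h$. By (10), the expected return is at least

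$$\underline V_1-H^2\bar\Delta-24H^2(w_1+H^2\bar\Delta).$$

For the safe policy, the last term is absent. Combining this with the symmetric bounds for player 2 and with $\overline V_1-\underline V_1\le2w_1$ proves both claims. ∎

### C.3 PROOF OF LEMMA 5.5

**Step 1: The updates preserve certificates.** The initial functions satisfy (C1) and (C2). An update nests the intervals and gives $W'\le W$ and $w'\le w$. Since $\mathrm{Up}>0$, both $W'$ and $w'$ are positive. Hence (C1) persists.

For (C2), let $x,y$ be $(w'/\eta)$-optimal for a matrix in the new interval. They are then $(w/\eta)$-optimal for a matrix in the old interval, so $x^\top W'y\le w$. Lemma 5.3(b) also gives

$$x^\top W'y\le\kappa\,\widetilde x^\top W'\widetilde y\le\kappa\max_{\pi\in\mathcal C}\langle\pi,W'\rangle .$$

Together these give $x^\top W'y\le w'$.

**Step 2: The good event.** Given the past, the episodes in a batch are i.i.d. Let $\mathbb E_\pi$ average over the public seeds and unguarded play, and put $M=M_h^1M_h^2$. By the coupling in Appendix C.2, cell $(j,a,b)$ has law

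$$\varrho_{jab}(ds)=p^2\,\mathbb E_\pi\Big[M^{-1}\mathbf 1\{s_h\in ds,\ (a_h,b_h)=(a,b),\ 2^j\le M<2^{j+1}\}\Big]. \tag{11}$$

Assumption 3.1(a) gives $\varrho_{jab}\le p^22^{-j}B\rho$, as Lemma 5.2 requires. Every target divided by $H$ lies in $[0,1]$. For $h\ge2$, its conditional mean lies in $\mathcal F$ by Assumption 3.1(b) and convexity.

We next check conditional independence. Each episode supplies at most one transition. Its reward and next state affect no other episode until the algorithm reads them, so we may regard them as drawn at that moment. Evaluation outcomes are first read in the backward pass of line 2(b). Planning outcomes are first read in line 2(c), because radii use only the inputs. In either pass, the step-$h$ targets are fixed before the step-$h$ outcomes are read. Lemma 5.2 therefore applies to every fit.

An epoch has $2HTJ^2A$ cells, each with at most three targets. The total failure probability in Lemmas 5.1 and 5.2 is at most

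$$(D+70nHTJ^2A)e^{-\iota}=\delta/(2n).$$

We work outside this failure event from now on.

Let $\Delta_h(s,a,b)$ be the sum of $(|\widehat f-f|-e)_+(s)$ over all fits for $(h,a,b)$ in the epoch. There are at most $4J^2T$ such fits. By (2) and Assumption 3.1(a), every way of playing satisfies

$$\mathbb E\Delta_h(z_h)\le B\sum_{a,b}\int\Delta_h(\cdot,a,b)\,d\rho\le\bar\Delta .$$

So the $\Delta_h$ are residuals. For every target $Y$ used at step $h$, with conditional mean $\bar Y(z)$, we have

$$\begin{aligned}
\bar Y-H\Delta_h&\le\mathrm{Up}[Y]\le\bar Y+2He+H\Delta_h,\\
\bar Y-2He-H\Delta_h&\le\mathrm{Lo}[Y]\le\bar Y+H\Delta_h .
\end{aligned}\tag{12}$$

**Step 3: Validity.** The initial certificate satisfies (3). In an update,

$$\underline Q'\le\max\{\underline Q,\mathrm{Lo}\},\qquad\overline Q'\ge\min\{\overline Q,\mathrm{Up}\},\qquad W'\ge\min\{W,\mathrm{Up}[w'_{h+1}]\}.$$

Moreover, $\underline V'\ge\underline V$, $\overline V'\le\overline V$ and $w'\le w$. Thus (3) for the old certificate and (12) imply (3) for the new one.

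Clipping also gives $\overline Q'-\underline Q'\le(\mathrm{Up}-\mathrm{Lo})_+$. Applying (12) and Lemma 5.3(a) to the new certificate yields

$$W_h'\le\min\{W_h,\ 4He_h+\kappa P_hw'_{h+1}+2H\Delta_h\}. \tag{13}$$

**Step 4: Radii under the unguarded policy.** Consider one batch. In cells with index $j$ we have $M^{-1}\le4^{-j}M$. By (11) and Lemma 5.4(a),

$$\sum_{a,b}|\varrho_{jab}|\le p^24^{-j}H^4,\qquad\Pr\nolimits_\pi(M\ge2^J)\le H^42^{-J}\le\frac1{2n}.$$

Let $e_{jab}$ be the radius of cell $(j,a,b)$. Using (11), (1) and Cauchy–Schwarz over actions,

$$\begin{aligned}
\mathbb E_\pi e(z_h)&\le\frac1{2n}+\sum_{j<J}\frac{2^{j+1}}{p^2}\sum_{a,b}\int e_{jab}\,d\varrho_{jab}\\
&\le\frac1{2n}+J\Big(\frac{2\sqrt2\,\beta H^2}{p}\sqrt{\frac{mA}n}+6AB\zeta\Big)\\
&\le\frac{3J\beta H^2}{p}\sqrt{\frac{mA}n}+\bar\Delta=:\bar e .
\end{aligned}$$

By (12), $U_h^t\le P_hu_{h+1}^t+4He_h^t+2H\tilde e_h^t+H\Delta_h$. Unrolling under $\pi^t$ gives

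$$u_1^t\le6H^2\bar e+H^2\bar\Delta. \tag{14}$$

**Step 5: Averaging over rounds.** Let $\bar U_h$ and $\bar u_h$ be the averages of $U_h^t$ and $u_h^t$ over $t$. Fix $(h,z)$, and put

$$g_t=(P_hu_{h+1}^t-H\Delta_h)_+,\qquad \bar g=\frac1T\sum_tg_t,\qquad v=\min\{W_h,4He_h\}.$$

Lemma 5.3(c) gives $u^t_{h+1}\le w_{h+1}$, so (3) implies $g_t\le W_h$. By (12) and $\mathrm{Up}\ge0$,

$$U_h^t\ge\min\{W_h,v+g_t\}\ge g_t+v(1-g_t/W_h).$$

The right side is affine in $g_t$, so $\bar U_h\ge\bar g+v(1-\bar g/W_h)$. Consequently, for every $C\ge2$,

$$\min\{W_h,\ 4He_h+C\bar g\}\le C\bar U_h. \tag{15}$$

Indeed, if $\bar g\ge W_h/2$, the right side is at least $W_h$. Otherwise it is at least $C\bar g+v$.

**Step 6: Propagation.** Set $C_h=2\kappa^{2(H+1-h)}\in[2,4]$ and $d_h=(w_h'-C_h\bar u_h)_+$. Then $d_{H+1}=0$, and

$$P_hw'_{h+1}\le C_{h+1}(\bar g+H\Delta_h)+P_hd_{h+1}.$$

Insert this into (13) and apply (15) with $C=\kappa C_{h+1}$ to obtain

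$$W_h'\le\kappa\big(C_{h+1}\bar U_h+P_hd_{h+1}+6H\Delta_h\big).$$

Let $\pi_h^\dagger(s)$ maximize $\langle\pi,W_h'(s)\rangle$ over $\mathcal C_h(s)$. By (4), $\langle\pi_h^\dagger,\bar U_h\rangle\le\bar u_h+w_h/(32H)$. The definition of $w'_h$ now gives

$$d_h\le\frac{w_h}{8H}+\kappa^2\big\langle\pi_h^\dagger,\ P_hd_{h+1}+6H\Delta_h\big\rangle .$$

Lemma 5.3(c) and (3) imply $\mathbb E_{\pi^\dagger}w_h(s_h)\le w_1+H^2\bar\Delta$. Unrolling with $\kappa^{2H}\le2$,

$$d_1\le2\sum_h\mathbb E_{\pi^\dagger}\Big[\frac{w_h}{8H}+6H\Delta_h\Big]\le\frac{w_1}4+13H^2\bar\Delta .$$

Finally, (14) yields

$$w_1'\le4\bar u_1+d_1\le\frac{w_1}4+\frac{72J\beta H^4}{p}\sqrt{\frac{mA}n}+41H^2\bar\Delta\le\frac{w_1}4+\frac{\varepsilon_n}{4p}.$$

Since $\varepsilon_n/p=\max\{w_1,\varepsilon_n\}$, the lemma follows. ∎

### C.4 PROOF OF THEOREM 5.1

The failure probabilities in Lemma 5.5 sum to at most $\delta$ over $n=1,2,4,\dots$. Assume that no failure occurs.

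After the $J$ stages of epoch $n$, we have $w_1\le\max\{H2^{-J},\varepsilon_n\}=\varepsilon_n$. Also $H^2\bar\Delta\le\varepsilon_n/164$. By Lemma 5.4(b), the resulting incumbents have gap at most $3\varepsilon_n$.

A best-response value is convex under private mixing of the opposing policy. Hence, for every realization of the public seeds, an episode of epoch $n\ge2$ satisfies

$$\mathrm{Gap}(\mu_k,\nu_k)\le50H^2p\,(w_1+H^2\bar\Delta)+3\varepsilon_{n/2}\le51H^2\varepsilon_n+3\varepsilon_{n/2},$$

where we used $pw_1\le\varepsilon_n$.

Such an episode has $n\le k\le4HTJn$, and $T=\widetilde O(H^2)$. Substituting $m\le1+4N(\lambda)$ and the definitions of $\varepsilon_n$, $\bar\Delta$ and $\zeta$ gives the stated bound in terms of $k$. The first epoch has $\widetilde O(H^3)$ episodes, and there the bound follows from $\mathrm{Gap}\le H$. Summing over $k$ gives the regret bound. ∎

## D PROOF OF THE LOWER BOUND

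We prove Theorem 5.2 by the standard hypercube method of Assouad.

**Kernel.** Let $\mathcal S=\mathbb R/\mathbb Z$ with uniform $\rho$. Draw a frequency $j\in\mathbb Z$ with probability proportional to $(1+|j|)^{-1/\alpha}$ and a uniform phase $\vartheta$. Use the feature $\sqrt2\cos(2\pi js+\vartheta)$. Then $L$ is diagonal in the Fourier basis, with the frequency probabilities as eigenvalues. Thus $N(\lambda)=O(\lambda^{-\alpha})$.

Fix a nonzero smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For $\sigma\in\{\pm1\}^M$, define

$$f_\sigma(s)=\epsilon\sum_{i=0}^{M-1}\sigma_i\chi(Ms-i),\qquad M=\lceil K^{\alpha/(2r+\alpha)}\rceil,\qquad\epsilon=\tfrac14M^{-r/\alpha}.$$

For every integer $l\ge0$, we have $\|f_\sigma^{(l)}\|_2=\epsilon M^l\|\chi^{(l)}\|_2$. Parseval's identity and Hölder's inequality give $\|L^{-r}f_\sigma\|_2\le C\epsilon M^{r/\alpha}=C/4$, where $C$ depends only on $r$, $\alpha$ and $\chi$.

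**Games.** Take $H=3$ and $\gamma=1$. Player 1 has actions $a=\pm1$, and player 2 has a single action. Transitions at steps 1 and 3 are uniform, and

$$P_2(ds'\mid s,a)=\big(1+af_\sigma(s)\cos2\pi s'\big)\,ds'.$$

The only nonzero reward is $r_3(s)=(1+\cos2\pi s)/2$. Every function in Assumption 3.1(b) is a combination of $1$, $\cos2\pi s$ and $f_\sigma$, with coefficients in $[-1,1]$. The assumption therefore holds with $B=2$ and with $R$ independent of $K$.

Choosing $a$ at $s_2=s$ earns $1/2+af_\sigma(s)/4$ in expectation. The wrong sign thus loses $|f_\sigma(s)|/2$.

**Indistinguishability.** Flipping $\sigma_i$ changes the game only when $s_2\in[i/M,(i+1)/M)$, which has probability $1/M$ per episode. At such a state, the two transition laws have $\chi^2$-divergence at most $4\epsilon^2$. By the chain rule, the laws of the first $K$ episodes have Kullback–Leibler divergence at most $4K\epsilon^2/M\le1/4$. Pinsker's inequality bounds their total variation distance by $1/2$.

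Draw $\sigma$ uniformly. For every $k\le K$ and every state $s$ in the $i$th interval, the policy of episode $k$ then chooses $-\sigma_i$ with probability at least $1/4$. Hence

$$\mathbb E_\sigma\mathbb E\,\mathrm{Gap}(\mu_k,\nu_k)\ge\frac\epsilon8\int_0^1\chi\ \ge\ c_0K^{-r/(2r+\alpha)}.$$

Summing over $k$ and choosing the worst $\sigma$ proves the regret bound. Taking $k=K$ proves the bound for a single episode. Since player 2 has one action, the gap equals one-sided exploitability. ∎
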